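\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\SSS}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Private regime switching in monotone mean-field games:\\
critical couplings and arbitrary equilibrium sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
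We study mean-field games with quadratic control cost and terminal interaction. The drift, noise and cost of each agent are multiplied by a positive one-to-one function of his own finite irreducible Markov chain. Without this modulation, displacement monotonicity and Lasry--Lions monotonicity each give uniqueness at every coupling strength. We show that every such modulation, however weak, destroys both conclusions.

For cocoercive displacement monotone couplings and state-independent drift, we find the exact critical strength $L_c$. Below $L_c$ there is exactly one equilibrium. Above $L_c$, every nonempty compact subset of a Euclidean space is the set of equilibrium prices of a game, in sufficiently high dimension, that is monotone in both senses. For a modulation of size $\delta\to0$ we prove $\log L_c\sim4/(\Theta\delta^2)$, where $\Theta$ is an explicit variational constant.

For Lasry--Lions couplings that are cocoercive in the oscillation norm, the critical strength has order $\delta^{-2}$, and we find the best constant over all chains. We also prove a Sonnenschein--Mantel--Debreu theorem: in dimension one, with a suitable drift, the response of the population to prices approximates any smooth map on a ball.

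\vspace{2mm}
\noindent\emph{Keywords:} Markov-modulated, mean-field game, stochastic maximum principle, monotonicity, uniqueness, approximate Nash equilibrium
\end{abstract}

\section{Introduction}

Mean-field games were introduced by \citet{HMC} and \citet{LL} to describe equilibria of large populations. Uniqueness for arbitrary horizon and interaction strength is usually derived from one of two conditions on the coupling. One is the monotonicity of \citet{LL}. The other is displacement monotonicity, which goes with the stochastic maximum principle \citep[e.g.\ see][]{Ah,ARY,GMMZ,JT}. These and related conditions are compared by \citet{GM}.

\citet{Tai} extended the maximum principle of \citet{AD} in order to solve a game in which each agent carries a private Markov chain $\alpha$, and his drift, volatility and cost are all multiplied by $r(\alpha_t)>0$. For other games with regime switching, see \citet{WZ} and \citet{BDTY}.

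Such a factor is harmless if it acts on the dynamics alone. It is also harmless if the chain never jumps, since each agent can then divide his cost by $r(\alpha_0)$. When the chain jumps, an agent weighs scenarios by $r(\alpha_T)$, while the mean field counts them equally. A monotone coupling then need not be monotone on the enlarged state space, and neither classical proof applies.

This paper determines what remains of the two uniqueness theorems in Tai's model. We treat quadratic control cost and terminal interaction, with an irreducible chain and a one-to-one $r$. The strength $L$ of a coupling is its cocoercivity constant, defined in (A.3) and (A.4) below. There are three main results.

\begin{enumerate}
\item For displacement monotone couplings and state-independent drift there is a finite critical strength $L_c$, determined by the chain, $r$ and the horizon $T$. For $L<L_c$ the equilibrium is unique in every dimension. For every $L>L_c$, any nonempty compact set is the set of equilibrium prices of some game in high dimension (Theorem~\ref{thm:D}). For a symmetric two-state chain with rate $\lambda$ and $r\in\{1,1+\delta\}$,
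\[
L_c=\exp\frac{4+o(1)}{\lambda T\delta^2},\qquad\delta\to0 .
\]
\item Lasry--Lions monotonicity is far more fragile. With $\theta=\max r/\min r$, there is at most one equilibrium if $L<32(\theta+1)/(\theta-1)^2$. For every $\theta$ there is a chain for which this bound cannot be raised (Theorem~\ref{thm:L}).
\item Without modulation, the response of the population to prices is the gradient of a concave function. With modulation, these responses are dense among all smooth maps, already in dimension one (Theorem~\ref{thm:SMD}). Hence fictitious play in a game with a convex quadratic potential can approximate any smooth vector field on a ball.
\end{enumerate}

Non-uniqueness is known for non-monotone couplings \citep{BF}, and for static congestion games with player-specific costs \citep{Mi}. For several populations, uniqueness is known under a joint monotonicity condition \citep{Ci}. Here there is one population, and its coupling is monotone. We know of no earlier threshold or universality theorem in this setting.

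The third result is an analogue of the theorems of \citet{So}, \citet{Ma} and \citet{De} on excess demand. The realization of compact sets follows the idea of \citet{MC}. The uniqueness proofs start from the classical monotonicity computations. The new ingredients are a logarithmic divergence caused by jumps close to the horizon, and a construction in which a modulated agent acts as a sigmoid neuron with independent input and output weights.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:D} derives the critical coupling from the maximum principle. Section~\ref{sec:L} treats Lasry--Lions couplings. Section~\ref{sec:N} returns to the $n$-agent game, and Section~\ref{sec:C} concludes. Three technical proofs are given in the appendices.

\section{Problem formulation}\label{sec:model}

Fix a horizon $T>0$. We use the following notation:

\medskip
\begin{tabular}{ll}
$\mathcal P_2$ & probability measures on $\R^d$ with finite second moment;\\
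$C_b^\infty$ & smooth functions, bounded together with all derivatives;\\
$\osc f$ & $\sup f-\inf f$;\\
$B\ge\gamma$ & $z\cdot Bz\ge\gamma|z|^2$ for all $z$, where $B$ need not be symmetric;\\
$C$ & a constant whose value may vary.
\end{tabular}

\subsection{The Markov-modulated diffusion model}

Let $\alpha$ be a Markov chain on a finite set $\SSS$ with generator $(\lambda_{ij})$ and $\alpha_0=i_0$. Let $r:\SSS\to(0,\infty)$, and write
\[
r_t=r(\alpha_t),\qquad\rho=r_T,\qquad\underline r=\min r,\qquad\overline r=\max r .
\]
Let $W$ be a $d$-dimensional Brownian motion and $X_0$ an initial state, with $\alpha$, $W$, $X_0$ independent. They generate the filtration $(\F_t)$, and $\alpha$ alone generates $(\F^\alpha_t)$. We write $\E_t=\E[\,\cdot\mid\F_t]$.

A control is a progressively measurable $\R^d$-valued process $u$ with $\E\int_0^T|u_t|^2dt<\infty$. The state solves
\begin{equation}\label{state}
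dX_t=r_t\big(b(t,X_t)+u_t\big)dt+r_t\,dW_t .
\end{equation}
The following assumptions hold throughout.
\begin{description}
\item[(A.1)] The chain is irreducible and has at least two states, and $r$ is one-to-one.
\item[(A.2)] $b\in C_b^\infty$ and $\E|X_0|^2<\infty$.
\end{description}

\subsection{The weakly coupled game and its limit}

Given a coupling $g:\R^d\times\mathcal P_2\to\R$, set
\begin{equation}\label{cost}
J(u;\mu)=\E\Big[\int_0^T\tfrac12r_t|u_t|^2dt+\rho\,g(X_T,\mu)\Big].
\end{equation}
In the $n$-agent game, the agents have independent copies of $(\alpha,W,X_0)$. They use controls adapted to the joint filtration, and pay \eqref{cost} with $\mu$ replaced by the empirical measure $\mu^n$ of the terminal states. The limiting problem is the following.

\begin{prob}\label{prob}
Find $\mu\in\mathcal P_2$ such that $\Law(X_T)=\mu$ under a control that minimizes $J(\cdot\,;\mu)$. Such a $\mu$ is called an \emph{equilibrium}.
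\end{prob}

\begin{rem}
\citet[Theorem 4.1]{Tai} uses instead the optimal control of the problem in which $\mu$ moves with $u$. That control is not an approximate Nash equilibrium in general \citep[see][]{CDL}. For example, take $d=1$, $r=1$, $b=0$, $|u|\le1$ and $g(x,\mu)=\int y\,\mu(dy)$. The optimum is $u=-1$, and an agent who switches to $u=0$ saves $T/2-T/n$.
\end{rem}

We consider two classes of games, each indexed by a strength $L>0$.
\begin{description}
\item[(A.3)] The drift $b$ does not depend on $x$, and each $g(\cdot,\mu)$ is convex with Lipschitz gradient. The map $G(X)=\nabla_xg(X,\Law X)$ satisfies, for all square integrable $X,X'$,
\[
\E\big[(G(X)-G(X'))\cdot(X-X')\big]\ge L^{-1}\,\E|G(X)-G(X')|^2 .
\]
\item[(A.4)] Each $g(\cdot,\mu)$ belongs to $C_b^\infty$, and $\Delta=g(\cdot,\mu)-g(\cdot,\mu')$ satisfies
\[
\int\Delta\,d(\mu-\mu')\ge L^{-1}(\osc\Delta)^2 .
\]
\end{description}
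With zero on the right, these inequalities are displacement monotonicity and Lasry--Lions monotonicity.

By the theorem of \citet{BH}, the inequality in (A.3) holds when $G$ is the $L$-Lipschitz gradient of a convex function on $L^2$. It also holds, for some $L$, whenever $G$ is Lipschitz and strongly monotone. The inequality in (A.4) holds for $g=g_0(x)+\int k(x,y)\mu(dy)$ with a symmetric positive semidefinite kernel $k$. In that case one can take $L=\sup_{x,y}\big(k(x,x)+k(y,y)-2k(x,y)\big)$.

\subsection{Couplings defined by market clearing}

Our examples use a price $p\in\R^k$ that equates demand and supply, as in models of price formation \citep[e.g.][]{GS}.

Let $K\subset\R^k$ be nonempty and compact. Fix $p_*\in K$ and an open ball $B\supset K$ with center $p_*$ and radius $R$. Let $c(x,p)$ be smooth on $\R^d\times\overline B$ and concave in $p$, with $c_p$ bounded. Suppose that for each $p$ the problem \eqref{state}--\eqref{cost} with terminal cost $c(\cdot,p)$ has a unique optimal control. Denote its terminal state by $X^p$. The \emph{response} of the population is
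\[
D(p)=\E\,c_p(X^p,p).
\]

\begin{pro}\label{pro:market}
Suppose that $D$ is smooth on $\overline B$ and $D'\ge\gamma>0$. Then there is a smooth $H:B\to\R^k$ with $H'\ge\gamma/2$ and the following properties.
\begin{enumerate}
\item[(a)] For each $\mu$, the equation $\int c_p(x,p)\mu(dx)=H(p)$ has a unique solution $p(\mu)\in B$.
\item[(b)] The coupling $g(x,\mu)=c(x,p(\mu))$ is Lasry--Lions monotone.
\item[(c)] The map $\mu\mapsto p(\mu)$ is a bijection from the set of equilibria onto $K$.
\end{enumerate}
\end{pro}

\begin{proof}
Choose a smooth $\chi\ge0$ on $B$ that vanishes exactly on $K$ and equals $(R^2-|p-p_*|^2)^{-1}$ near $\partial B$. Put
\[
H(p)=D(p)+\varepsilon\chi(p)(p-p_*).
\]
The Jacobian of $\chi(p)(p-p_*)$ is nonnegative near $\partial B$ and bounded elsewhere. Hence $H'\ge\gamma/2$ for small $\varepsilon>0$.

The field $H(p)-\int c_p(x,p)\mu(dx)$ is strongly monotone and points outward near $\partial B$. This gives (a).

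Let $p=p(\mu)$ and $p'=p(\mu')$. Concavity gives $\int(c(\cdot,p)-c(\cdot,p'))d\mu\ge(p-p')\cdot H(p)$. Adding the symmetric inequality,
\[
\int\big(c(\cdot,p)-c(\cdot,p')\big)d(\mu-\mu')\ge(p-p')\cdot(H(p)-H(p'))\ge0 .
\]
This is (b). Finally, the equilibria are the laws of $X^p$ with $D(p)=H(p)$, and this equation holds exactly on $K$.
\end{proof}

If $k=1$, this coupling derives from the potential $\max_p\{\int c(x,p)\mu(dx)-\int_{p_*}^pH\}$. The potential is convex in $\mu$. It is also displacement convex when $c$ is convex in $x$.

\section{The maximum principle and the critical coupling}\label{sec:D}

Assume (A.3). The functional $J(\cdot\,;\mu)$ is strongly convex. Its derivative in a direction $v$ is $\E\int_0^Tr_t(u_t+\E_t[\rho\,\xi])\cdot v_t\,dt$, where $\xi=\nabla_xg(X_T,\mu)$. The maximum principle $u_t=-\E_t[\rho\,\xi]$ is therefore necessary and sufficient.

Let $X^\circ$ be the terminal state under $u=0$, and define
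\[
A\xi=\int_0^Tr_t\,\E_t[\rho\,\xi]\,dt .
\]
This operator acts on each coordinate, and has norm at most $\overline r^2T$ on $L^2$ and on $L^\infty$. Equilibria correspond bijectively to the solutions $\xi\in L^2(\F_T)$ of
\begin{equation}\label{fix}
\xi=G(X^\circ-A\xi).
\end{equation}
If $r$ were constant, $A$ would be nonnegative, which is the classical reason for uniqueness. We define the \emph{critical coupling} $L_c$ by
\begin{equation}\label{Lc}
\frac1{L_c}=\sup\big\{-\E[\xi A\xi]:\ \xi\in L^2(\F_T^\alpha;\R),\ \E\xi^2=1\big\}.
\end{equation}

\begin{pro}\label{pro:Lc}
\begin{enumerate}
\item[(a)] The supremum in \eqref{Lc} is positive and finite, so $0<L_c<\infty$.
\item[(b)] Fix the chain and $T$, and let $r=1+\delta f$ with $f$ one-to-one. Put
\[
\Gamma(i)=\sum_j\lambda_{ij}(f(j)-f(i))^2,\qquad
\Theta=\sup_{v\ne0}\frac{\E\big[\Gamma(\alpha_T)(\int_0^Tv_t\,dt)^2\big]}{\E\int_0^Tv_t^2\,dt},
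\]
where $v$ ranges over square integrable $(\F^\alpha_t)$-adapted processes. Then $\delta^2\log L_c\to4/\Theta$ as $\delta\to0$.
\end{enumerate}
\end{pro}

We have $T\,\E\Gamma(\alpha_T)\le\Theta\le T\max\Gamma$. In particular, $\Theta=\lambda T$ in the two-state example of the introduction. The next lemma says that dependence on $W$ and $X_0$ does not lower the threshold.

\begin{lem}\label{lem:full}
$\E[\xi\cdot A\xi]\ge-L_c^{-1}\E|\xi|^2$ for every $\xi\in L^2(\F_T;\R^d)$.
\end{lem}

Both statements are proved in Appendix 1.

\begin{thm}\label{thm:D}
Assume (A.1).
\begin{enumerate}
\item[(a)] Let $L<L_c$. In every dimension, every game satisfying (A.2) and (A.3) has exactly one equilibrium.
\item[(b)] Let $L>L_c$, and let $K\subset\R^k$ be nonempty and compact. There are a dimension $d$ and a game satisfying (A.2) and (A.3) whose coupling has the form in Proposition~\ref{pro:market}. This coupling is also Lasry--Lions monotone, and its set of equilibrium prices is exactly $K$. If $k=1$, it derives from a potential that is convex in both senses.
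\end{enumerate}
\end{thm}

\begin{proof}
(a) The map $G$ is monotone and Lipschitz on $L^2(\F_T)$, hence maximal monotone. By (A.3), $G^{-1}-L^{-1}I$ is monotone. It is maximal, because a monotone extension of it would give one of $G^{-1}$. By Lemma~\ref{lem:full}, $A+L^{-1}I$ is a bounded, strongly monotone linear operator. The sum $G^{-1}+A$ is therefore maximal monotone and strongly monotone, hence bijective \citep[Chapter II]{Br}. Equation \eqref{fix} reads $X^\circ\in G^{-1}\xi+A\xi$, so it has exactly one solution.

(b) \emph{Step 1: the data.} Fix $L'\in(L_c,L)$. Since $r$ is one-to-one, the integrals $\int_0^T\beta(t)r_t\,dt$ with smooth $\beta$ generate $\F_T^\alpha$ up to null sets. By \eqref{Lc} and density, there are $N$, a smooth $\beta:[0,T]\to\R^N$ and $\varphi\in C_c^\infty(\R^N)$ such that
\[
\zeta=\int_0^T\beta(t)r_t\,dt,\qquad\xi=\varphi(\zeta),\qquad
2\gamma:=-\E[\xi A\xi]-\frac{\E\xi^2}{L'}>0 .
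\]
Take $d=k+N$, $x=(y,z)\in\R^k\times\R^N$ and $X_0=0$. For a large parameter $M$, let $b(t)=(0,M^4\beta(t))$ and
\[
c(x,p)=\frac{|x|^2}{2M}+M^2\varphi\Big(\frac z{M^4}\Big)\sum_{j=1}^kp_j\sin\frac{y_j}{M^2}
-\frac{|p|^2}{2L'}\,\varphi\Big(\frac z{M^4}\Big)^2 .
\]
The coordinate $z$ records the history of the chain, on a scale at which control has little effect.

Write $\varphi$ for $\varphi(z/M^4)$. Uniformly in $x$, and in $p$ in a neighborhood of $\overline B$,
\begin{equation}\label{cder}
c_{xx}=\frac IM+O(M^{-2}),\qquad
c_{xp}=\begin{pmatrix}\varphi\,\mathrm{diag}\big(\cos(y_j/M^2)\big)\\O(M^{-2})\end{pmatrix},\qquad
c_{pp}=-\frac{\varphi^2}{L'}I .
\end{equation}
For large $M$, the function $c$ is thus convex in $x$ and concave in $p$. Moreover $c_x=x/M+n(x,p)$, where $n$ and all its derivatives are bounded uniformly in $M$, and $n_x=O(M^{-2})$.

\emph{Step 2: the response.} By the maximum principle, $X^p=X^\circ-Ac_x(X^p,p)$. Put $\overline X=(I+A/M)^{-1}X^\circ$. Then $\eta=X^p-\overline X$ solves
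\[
\eta=-(I+A/M)^{-1}A\,n(\overline X+\eta,p).
\]
For large $M$ the right side is a smooth contraction of $L^\infty$. Hence $p\mapsto\eta$ is smooth, $\|\eta\|_\infty\le C$, and $D$ is smooth.

We have $X^\circ=(0,M^4\zeta)+\int_0^Tr_t\,dW_t$. Writing $X^p=(y^p,z^p)$, we obtain
\[
\|y^p\|_{L^2}\le C,\qquad\|z^p-M^4\zeta\|_{L^2}\le CM^3 .
\]
By \eqref{cder}, $c_{xp}(X^p,p)$ converges in $L^2$ to $\xi\binom I0$ as $M\to\infty$, uniformly in $p$. Differentiating the equation for $X^p$ gives $\partial_pX^p=-A(c_{xx}\partial_pX^p+c_{xp})$, and $|c_{xx}|\le2/M$. Therefore
\[
D'(p)=\E\big[c_{xp}^{\top}\partial_pX^p+c_{pp}\big]\longrightarrow
\Big(-\E[\xi A\xi]-\frac{\E\xi^2}{L'}\Big)I=2\gamma I
\]
uniformly on $\overline B$. For large $M$, Proposition~\ref{pro:market} applies. It gives a Lasry--Lions monotone coupling $g$ whose equilibrium prices form the set $K$.

\emph{Step 3: verification of (A.3).} Let $X,X'$ be square integrable, and let $p,p'$ be the prices of their laws. Put $e=X-X'$ and $\pi=p-p'$. Below, derivatives of $c$ are evaluated on the segment from $(X',p')$ to $(X,p)$, and $\overline\E$ denotes expectation combined with averaging over this segment.

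Market clearing gives
\[
\overline\E[e\cdot c_{xp}\pi+\pi\cdot c_{pp}\pi]=\pi\cdot(H(p)-H(p'))\ge\tfrac\gamma2|\pi|^2 .
\]
It follows that
\begin{equation}\label{lower}
\E[(G(X)-G(X'))\cdot e]=\overline\E[e\cdot c_{xx}e+e\cdot c_{xp}\pi]
\ge\overline\E\Big[e\cdot c_{xx}e+\Big(\frac{\varphi^2}{L'}+\frac\gamma2\Big)|\pi|^2\Big].
\end{equation}
On the other hand, Jensen's inequality, Young's inequality and \eqref{cder} give
\begin{align*}
\E|G(X)-G(X')|^2&\le\overline\E\Big[\frac L{L-L'}|c_{xx}e|^2+\frac L{L'}|c_{xp}\pi|^2\Big]\\
&\le L\,\overline\E\Big[\frac{2\,e\cdot c_{xx}e}{M(L-L')}+\frac{\varphi^2+CM^{-4}}{L'}|\pi|^2\Big].
\end{align*}
For large $M$, this is at most $L$ times the right side of \eqref{lower}. So (A.3) holds. The statement for $k=1$ was noted after Proposition~\ref{pro:market}.
\end{proof}

\section{Lasry--Lions monotone couplings}\label{sec:L}

We now allow the drift to depend on $x$, and we drop convexity. For a terminal payment $\Phi(X_T,\alpha_T)$ with $\Phi(\cdot,i)\in C_b^\infty$, the Bellman system is
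\begin{equation}\label{HJB}
\partial_tV_i+r(i)\,b\cdot\nabla V_i+\frac{r(i)^2}2\Delta V_i-\frac{r(i)}2|\nabla V_i|^2+\sum_j\lambda_{ij}V_j=0,
\qquad V_i(T,\cdot)=\Phi(\cdot,i).
\end{equation}
The control representation bounds $V$ and $\nabla V$. Standard parabolic theory \citep{LSU} then gives a solution in $C_b^\infty$, which depends smoothly on parameters in $\Phi$. By It\^o's formula, the cost of a control $u$ exceeds the minimum by
\begin{equation}\label{gap}
\E\int_0^T\tfrac12r_t\,|u_t+\nabla V_{\alpha_t}(t,X_t)|^2dt .
\end{equation}
So the unique optimal control is the bounded Lipschitz feedback $-\nabla V$.

\subsection{The response of the population is arbitrary}

Let $c(x,p)=g_0(x)+p\cdot\psi(x)$ with $g_0,\psi\in C_b^\infty$. The response is then $D(p)=\E\psi(X^p)$. The gradient of the minimal cost, which is concave in $p$, is $\E[\rho\,\psi(X^p)]$. For constant $r$ the two are proportional. The next proposition, proved in Appendix 2, shows that modulation separates them completely.

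\begin{pro}\label{pro:neuron}
Let $d=1$. For $\ell=1,\dots,N$, let $v_\ell:\SSS\to\R^k$ and $\tau_\ell\in\R$, and put
\[
a_\ell=\E\,v_\ell(\alpha_T),\qquad\hat a_\ell=\E[\rho\,v_\ell(\alpha_T)].
\]
There is a sequence of data $(b,X_0,g_0,\psi)$ satisfying (A.2), with $g_0,\psi\in C_c^\infty$ and $|\psi|\le\max_{\ell,i}|v_\ell(i)|$, whose responses converge to
\begin{equation}\label{net}
-\frac1N\sum_{\ell=1}^Na_\ell\tanh\frac{\hat a_\ell\cdot p+\tau_\ell}{r_0}.
\end{equation}
The convergence holds with all derivatives, uniformly on compact sets.
\end{pro}

\begin{thm}\label{thm:SMD}
Assume (A.1). Let $Z:\R^k\to\R^k$ be smooth, let $B\subset\R^k$ be a ball, and let $m\in\mathbb N$ and $\varepsilon>0$. There are data $(b,X_0,g_0,\psi)$ in dimension $d=1$ whose response satisfies $\|D-Z\|_{C^m(\overline B)}<\varepsilon$.
\end{thm}

\begin{proof}
The random variables $1$ and $\rho$ are linearly independent. So $(a_\ell,\hat a_\ell)$ can be any point of $\R^k\times\R^k$, and \eqref{net} can be any finite sum of functions $a\tanh(\hat a\cdot p+\tau)$. Such sums are dense in $C^m(\overline B)$, because $\tanh$ is smooth, bounded and nonconstant \citep[Theorem 3]{Ho}. Now apply Proposition~\ref{pro:neuron}.
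\end{proof}

\begin{cor}\label{cor}
Assume (A.1), and let $d=1$.
\begin{enumerate}
\item[(a)] Every nonempty compact $K\subset\R^k$ is the set of equilibrium prices of a game with a Lasry--Lions monotone coupling $g_0(x)+\psi(x)\cdot F(\int\psi\,d\mu)$, where $F$ is smooth, bounded and monotone.
\item[(b)] Consider the couplings $g_0(x)+\psi(x)\cdot\int\psi\,d\mu$, which have convex quadratic potentials. Under fictitious play, $y=\int\psi\,d\mu$ solves an autonomous differential equation. On any ball, its vector field can be made arbitrarily $C^m$-close to any smooth vector field.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), take $Z(p)=p$, apply Proposition~\ref{pro:market}, and put $F=H^{-1}$.

For (b), fictitious play in logarithmic time moves the belief $\mu$ according to $\dot\mu=\Law(X_T)-\mu$, where $X$ is the best response to $\mu$. Hence $\dot y=D(y)-y$, and Theorem~\ref{thm:SMD} applies.
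\end{proof}

Hyperbolic periodic orbits persist under $C^1$ perturbations. Fictitious play in these games can therefore have attracting cycles. This contrasts with its convergence in unmodulated potential games \citep{CH}.

\subsection{The critical strength}

Let $L_*$ be the supremum of those $L$ for which every game satisfying (A.2) and (A.4), in every dimension, has at most one equilibrium.

\begin{thm}\label{thm:L}
Assume (A.1). Then
\begin{equation}\label{Lstar}
\frac{8\,\underline r}{\sqrt{\E\rho^2}-\E\rho}\ \le\ L_*\ \le\
\frac{4\,r_0}{\displaystyle\max_{v:\SSS\to[-1,1]}\big(-\E[v(\alpha_T)]\,\E[\rho\,v(\alpha_T)]\big)}\ <\ \infty .
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] With $\theta=\overline r/\underline r$, we have $L_*\ge32(\theta+1)/(\theta-1)^2$. Equality holds for a two-state chain with $r_0=\underline r$ and $\PP(\rho=\overline r)=(\theta+3)/(4(\theta+1))$.
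\item[(b)] For a fixed chain and horizon, and $r=1+\delta f$, the quantity $\delta^2L_*$ stays between two positive constants as $\delta\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Lower bound.} Let $\mu\ne\mu'$ be equilibria. Let $P,P'$ be the corresponding laws of the path $(X,\alpha)$, and let $\mu_j,\mu_j'$ be the laws of $X_T$ given $\alpha_T=j$. With $\Delta$ as in (A.4), put
\[
\omega=\osc\Delta,\qquad e(j)=\int\Delta\,d(\mu_j-\mu_j'),\qquad e=e(\alpha_T).
\]
Write $\mathcal H$ for relative entropy. By \eqref{gap} and Girsanov's theorem, using the feedback of $\mu'$ against $\mu$ costs at least $\underline r\,\mathcal H(P'|P)$ more than the optimum. We add the symmetric inequality. The control costs cancel, and we get
\[
0<\underline r\,\big(\mathcal H(P'|P)+\mathcal H(P|P')\big)\le-\E[\rho\,e].
\]
In particular $\omega>0$ and $\E e^2>0$.

The law of $\alpha_T$ is the same under $P$ and $P'$. So the data processing inequality, followed by Pinsker's inequality in each regime, bounds each of the two entropies below by $2\,\E e^2/\omega^2$. Thus
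\[
4\,\underline r\,\E e^2/\omega^2\le-\E[\rho\,e].
\]
Assumption (A.4) says that $\omega^2/L\le\E e$. Multiplying the two inequalities,
\[
\frac{4\,\underline r}L\,\E e^2\le-\E[e]\,\E[\rho\,e]\le\frac{\sqrt{\E\rho^2}-\E\rho}2\,\E e^2 .
\]
The last step uses that the form $\langle x,e\rangle\langle y,e\rangle$ on a Hilbert space has smallest eigenvalue $(\langle x,y\rangle-\|x\|\|y\|)/2$. This proves the first inequality in \eqref{Lstar}.

\emph{Upper bound.} Let $|v|\le1$, $a=\E v(\alpha_T)$ and $\hat a=\E[\rho\,v(\alpha_T)]$. Suppose that $-La\hat a>4r_0$. Apply Proposition~\ref{pro:neuron} with $N=k=1$, $v_1=v/2$ and $\tau_1=0$. Then $\osc\psi\le1$, so the coupling $g_0(x)+L\psi(x)\int\psi\,d\mu$ satisfies (A.4).

Its equilibria correspond to the fixed points of $LD$. Along the sequence of data, $LD$ converges to
\[
p\mapsto-\tfrac12La\tanh\frac{\hat ap}{2r_0},
\]
which vanishes at $0$ with slope greater than one. Each $D$ is continuous and bounded. So $LD$ eventually has at least three fixed points.

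\emph{Finiteness and (b).} Let $\sigma=\osc r$, and choose
\[
v(\alpha_T)=\frac{\Var\rho}{4\sigma\,\E\rho}-\frac{\rho-\E\rho}{2\sigma}.
\]
Since $\Var\rho\le\sigma\,\E\rho$, we have $|v|\le1$. Also $-a\hat a=(\Var\rho)^2/(16\sigma^2\E\rho)>0$. Together with $\sqrt{\E\rho^2}-\E\rho\le\Var\rho/(2\,\E\rho)$, this gives
\[
\frac{16\,\underline r\,\E\rho}{\Var\rho}\le L_*\le\frac{64\,r_0\,\sigma^2\,\E\rho}{(\Var\rho)^2}.
\]
This proves finiteness and (b).

\emph{Proof of (a).} Both bounds in \eqref{Lstar} are unchanged when $r$ is multiplied by a constant, so let $\underline r=1$. Then $\E\rho^2\le(\theta+1)\E\rho-\theta$. Maximizing over the value of $\E\rho$ yields the classical bound
\[
\sqrt{\E\rho^2}-\E\rho\le\frac{(\theta-1)^2}{4(\theta+1)} .
\]
For the stated chain, take $v=1$ on the low state and $v=-1$ on the high state. Then $a=(\theta-1)/(2(\theta+1))$ and $\hat a=-(\theta-1)/4$. So the upper bound is also $32(\theta+1)/(\theta-1)^2$.
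\end{proof}

\section{Approximate Nash equilibrium}\label{sec:N}

Every equilibrium in Theorem~\ref{thm:D}(b) and Corollary~\ref{cor}(a) is visible in the finite game. The argument is the usual one.

\begin{pro}
Let $g$ be given by Proposition~\ref{pro:market}, and let $p\in K$. Suppose that each of the $n$ agents uses the optimal control for $c(\cdot,p)$, driven by his own data. Then no agent can lower his cost by more than $C/\sqrt n$, and $\E|p(\mu^n)-p|\le C/\sqrt n$. The constant $C$ depends on the game but not on $n$ or $p$.
\end{pro}

\begin{proof}
Let one agent use an arbitrary control. Strong monotonicity of the clearing equation gives
\[
\frac\gamma2\,|p(\mu^n)-p|\le\Big|\int c_p(x,p)\mu^n(dx)-H(p)\Big| .
\]
The integral is an average of $n$ bounded terms. Of these, $n-1$ are independent with mean $D(p)=H(p)$. Hence $\E|p(\mu^n)-p|\le C/\sqrt n$, uniformly over the deviation.

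Since $c_p$ is bounded, the agent's cost is within $C/\sqrt n$ of his cost at the fixed price $p$. Conditioning on the data of the other agents shows that the prescribed control minimizes the latter cost.
\end{proof}

\section{Concluding remark}\label{sec:C}

Private switching of the cost weight turns both uniqueness theorems into statements about coupling strength. For a modulation of size $\delta$, the admissible strength is exponential in $\delta^{-2}$ under (A.3), and of order $\delta^{-2}$ under (A.4).

Several questions remain. We have not decided the borderline case $L=L_c$. We have not bounded the dimension in Theorem~\ref{thm:D}(b), so the threshold under (A.3) in a fixed dimension may be larger than $L_c$. The two bounds in \eqref{Lstar} need not agree for a general chain. Thresholds for interaction through the running cost are not treated here.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
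\setcounter{equation}{0}

\section*{Appendix 1: proofs for the critical coupling}

\begin{proof}[Proof of Proposition~\ref{pro:Lc}]
For $\xi\in L^2(\F_T^\alpha)$, put $Y_t=\E_t[\rho\,\xi]$ and $S_t=\int_0^tr_sY_s\,ds$. Every square integrable martingale of the chain arises in this way. By martingale representation, $Y$ is determined by $Y_0$ and by predictable processes $h_t(j)$. Here $h_t(j)$ is the jump of $Y$ when $\alpha$ jumps to $j$ at time $t$.

For $j\ne\alpha_{t-}$, put $\lambda_t(j)=\lambda_{\alpha_{t-}j}$ and $w_t(j)=1/r(j)-1/r(\alpha_{t-})$. Summing over such $j$, define
\[
q_t=\sum_j\lambda_t(j)h_t(j)^2,\qquad
\Gamma^w_t=\sum_j\lambda_t(j)w_t(j)^2,\qquad
k_t=\sum_j\lambda_t(j)w_t(j)h_t(j).
\]
We have $\E[\xi A\xi]=\E[Y_TS_T/r_T]$. The product rule for $Y_tS_t/r_t$ gives
\begin{equation}\label{ito}
\E[\xi A\xi]=\E\int_0^TY_t^2dt+\E\int_0^TS_tY_t\sum_j\lambda_t(j)w_t(j)\,dt+\E\int_0^TS_tk_t\,dt .
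\end{equation}
For $\varepsilon>0$, the isometry for $Y$ gives
\begin{equation}\label{energy}
\mathcal E:=\E\int_0^TY_t^2dt+\varepsilon\,\E Y_T^2=(T+\varepsilon)Y_0^2+\E\int_0^T(T-t+\varepsilon)q_t\,dt .
\end{equation}
Thus a jump at time $t$ enters the energy with weight $T-t+\varepsilon$, but enters the last term of \eqref{ito} with a weight of order one. Both parts of the proposition come from this mismatch.

(a) The supremum is finite because $A$ is bounded. Let $\ell=\int_0^T(T-t+\varepsilon)^{-1}dt$, which tends to infinity as $\varepsilon\to0$. Choose
\[
Y_0=1,\qquad h_t(j)=-\frac{\ell^{-2/3}\,w_t(j)}{T-t+\varepsilon}.
\]
Then $\E\int_0^T(Y_t-1)^2dt\le C\ell^{-1/3}$. So the first two terms of \eqref{ito} stay bounded, and $S_t-\int_0^tr_s\,ds\to0$ in $L^2$, uniformly in $t$.

By (A.1), $\Gamma_t^w$ is bounded below by a positive constant. Therefore, for some $c_1>0$,
\[
\E\int_0^TS_tk_t\,dt=-\ell^{-2/3}\int_0^T\frac{\E[S_t\Gamma^w_t]}{T-t+\varepsilon}\,dt
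\le-(c_1-o(1))\,\ell^{1/3}.
\]
Hence $\E[\xi A\xi]<0$ for small $\varepsilon$.

(b) Fix $\kappa>0$ and put $\varepsilon=e^{-\kappa/\delta^2}$. We determine the sign of the form $\E[\xi A\xi]+\varepsilon\,\E\xi^2$ as $\delta\to0$. The error terms below are uniform in $\xi$.

Write $\mathcal E=\mathcal E_1+\mathcal E_2$, where $\mathcal E_2$ is the part of the last integral in \eqref{energy} over $[T-\delta,T]$. Put $\overline S=S_{T-\delta}$. We have
\begin{gather*}
\Gamma^w_t=\delta^2(1+O(\delta))\,\Gamma(\alpha_{t-}),\qquad\E S_t^2\le C\mathcal E,\\
\E(S_t-\overline S)^2\le C\delta\,\mathcal E\quad\text{for }t\ge T-\delta,\\
\delta^2\int_0^{T-\delta}\frac{dt}{T-t+\varepsilon}\to0,\qquad
\delta^2\int_{T-\delta}^T\frac{dt}{T-t+\varepsilon}\to\kappa .
\end{gather*}
For an interval $I$ and a process $U$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big|\E\int_IU_tk_t\,dt\Big|^2\le\int_I\frac{\E[U_t^2\Gamma_t^w]}{T-t+\varepsilon}\,dt\ \cdot\ \E\int_I(T-t+\varepsilon)q_t\,dt .
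\end{equation}
Apply this with $U=S$ on $[0,T-\delta]$, and with $U=S-\overline S$ on $[T-\delta,T]$. Both contributions to \eqref{ito} are $o(1)\mathcal E$. The middle term of \eqref{ito} is $O(\delta)\mathcal E$, and $\E\xi^2=(1+O(\delta))\E Y_T^2$. Consequently
\begin{equation}\label{form}
\E[\xi A\xi]+\varepsilon\,\E\xi^2=(1+o(1))\,\mathcal E+\E\int_{T-\delta}^T\overline S\,k_t\,dt .
\end{equation}
Given $\F_{T-\delta}$, the chain jumps in $[T-\delta,T]$ with probability $O(\delta)$, and $\Gamma$ is positive. Hence
\[
\mathcal B:=\int_{T-\delta}^T\frac{\E[\overline S^2\Gamma_t^w]}{T-t+\varepsilon}\,dt=(\kappa+o(1))\,\E[\Gamma(\alpha_T)\overline S^2].
\]

Suppose first that $\kappa\Theta<4$. Since $\E\int_0^{T-\delta}Y_t^2dt\le\mathcal E_1$, the definition of $\Theta$ gives $\mathcal B\le(\kappa\Theta+o(1))\mathcal E_1$. By \eqref{CS}, the last term of \eqref{form} has absolute value at most
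\[
\sqrt{\mathcal B\,\mathcal E_2}\le\big(\tfrac12\sqrt{\kappa\Theta}+o(1)\big)\,\mathcal E .
\]
For small $\delta$ the form is therefore nonnegative, and $L_c\ge e^{\kappa/\delta^2}$.

Suppose next that $\kappa\Theta>4$. On square integrable adapted processes, the operator
\[
v\mapsto\Big(\E_t\Big[\Gamma(\alpha_T)\int_0^Tv_s\,ds\Big]\Big)_{t\le T}
\]
is self-adjoint and nonnegative, with norm $\Theta$. Its range consists of square integrable martingales. The supremum defining $\Theta$ is approached on this range. So there is a square integrable martingale $Y^0$, independent of $\delta$, with
\[
\mathcal B_0:=\kappa\,\E\Big[\Gamma(\alpha_T)\Big(\int_0^TY_t^0dt\Big)^2\Big]>4\,\E\int_0^T(Y_t^0)^2dt .
\]
Let $Y=Y^0$ up to time $T-\delta$, and afterwards take
\[
h_t(j)=-\frac{\overline S\,w_t(j)}{2(T-t+\varepsilon)} .
\]
Then $\mathcal E_1\to\E\int_0^T(Y^0_t)^2dt$ and $\mathcal B\to\mathcal B_0$. Moreover $\mathcal E_2=\mathcal B/4$, and the last term of \eqref{form} equals $-\mathcal B/2$. So \eqref{form} converges to $\E\int_0^T(Y^0_t)^2dt-\mathcal B_0/4<0$. Hence $L_c<e^{\kappa/\delta^2}$ for small $\delta$.
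\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
It suffices to treat scalar $\xi$. On $L^2(\F^\alpha_T)$, let $A^s\xi=\int_s^Tr_t\,\E_t[\rho\,\xi]\,dt$. Note that $\|A^s-A^{s'}\|\le\overline r^2|s-s'|$. We first show that
\begin{equation}\label{late}
\E[\xi A^s\xi]\ge-L_c^{-1}\E\xi^2,\qquad0\le s\le T .
\end{equation}
The case $s=0$ is \eqref{Lc}. For $s>0$, we condition on $\F_s^\alpha$ and use the Markov property. It then suffices to prove the inequality under $\PP(\cdot\mid\alpha_s=i)$, for a function $\eta$ of $(\alpha_t)_{t\ge s}$.

Fix $j\ne i$ and $0<\varepsilon<s$. The event $E=\{\alpha_{s-\varepsilon}=j,\ \alpha_s=i\}$ has positive probability. On $E$, the first jump time after $s-\varepsilon$ has no atoms. So there is a function $e$ of this time with $e=\pm1$ on $E$ and $\E[e\mid E]=0$. Set $e=0$ off $E$, and let $\xi=e\eta$.

Then $\E_t[\rho\,\xi]=0$ for $t\le s-\varepsilon$, so $A\xi=A^{s-\varepsilon}\xi$. Applying \eqref{Lc} to $\xi$ and dividing by $\PP(E)$, we find
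\[
\E[\eta A^s\eta\mid\alpha_s=i]\ge-(L_c^{-1}+\overline r^2\varepsilon)\,\E[\eta^2\mid\alpha_s=i].
\]
Letting $\varepsilon\to0$ proves \eqref{late}.

Now $L^2(\F_T)$ is the tensor product of $L^2(\F_T^\alpha)$ and $L^2(\sigma(X_0,W))$. Let $\Pi_t$ be conditional expectation given $\F_T^\alpha$, $X_0$ and $(W_s)_{s\le t}$. By independence, $A$ commutes with every $\Pi_t$.

Take a partition $0=t_0<\dots<t_n=T$. The ranges of $\Pi_0$ and of the projections $\Pi_{t_l}-\Pi_{t_{l-1}}$ are orthogonal, are invariant under $A$, and span the space. On the first range, $A=A^0\otimes I$. On the range of $\Pi_{t_l}-\Pi_{t_{l-1}}$, the integrand defining $A$ vanishes for $t\le t_{l-1}$. There $A$ differs from $A^{t_l}\otimes I$ by at most $\overline r^2(t_l-t_{l-1})$ in norm. Apply \eqref{late} on each range, sum, and let the mesh tend to zero.
\end{proof}

\section*{Appendix 2: proof of Proposition~\ref{pro:neuron}}

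The drift forces each agent to choose a direction near time $0$. It then makes his terminal position reveal $\rho$.

\emph{Step 1: the data.} Put $R=\overline r+1$. Choose $\psi_\ell$ and $\phi_\ell$ in $C_c^\infty(-R,R)$ such that, for all $i\in\SSS$,
\[
\psi_\ell(\pm r(i))=\pm v_\ell(i),\qquad\phi_\ell(\pm r(i))=\pm\tau_\ell/\E\rho,\qquad|\psi_\ell|\le\max_i|v_\ell(i)| .
\]
Let $\chi$ be a smooth cutoff equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. Let $\varepsilon\in(0,T)$. Let $\beta$ be smooth, zero on $[0,\varepsilon]$ and positive on $(\varepsilon,T]$, with $\int_0^T\beta\,dt=1$.

For $M>0$, put $x_\ell=3(R+1)\ell M$, and let $X_0$ be uniform on $\{x_1,\dots,x_N\}$. Define
\begin{gather*}
b(t,x)=M\beta(t)\sum_\ell\tanh(x-x_\ell)\,\chi\Big(\frac{x-x_\ell}M\Big),\\
\psi(x)=\sum_\ell\psi_\ell\Big(\frac{x-x_\ell}M\Big),\qquad
g_0(x)=\sum_\ell\phi_\ell\Big(\frac{x-x_\ell}M\Big).
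\end{gather*}

\emph{Step 2: the uncontrolled motion.} Start from $x_\ell$ with $u=0$. Then $y=X_\varepsilon-x_\ell$ is almost surely nonzero. Suppose that $y>0$, the other case being symmetric. Let $I_t=\int_\varepsilon^tr_s\,dW_s$. With probability tending to one as $M\to\infty$, we have $y+\sup_t|I_t|<M$ and
\[
I_t+M\underline r\tanh(y/2)\int_\varepsilon^t\beta\,ds>-y/2\qquad\text{for all }t\in[\varepsilon,T].
\]
On this event, $X_t-x_\ell$ stays in $(y/2,RM)$. It is also bounded below by $y$ plus the left side above. So $X_t-x_\ell\to\infty$ in probability for each $t>\varepsilon$. By dominated convergence, $(X_T-x_\ell)/M\to\int_0^T\beta(t)r_t\,dt$ in probability.

Now take a sequence along which $\varepsilon\to0$ and $\beta\,dt$ converges weakly to the Dirac mass at $T$. Then $\int_0^T\beta(t)r_t\,dt\to\rho$ almost surely. If $M$ grows fast enough along this sequence, then
\begin{equation}\label{reveal}
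\frac{X_T-x_\ell}M-\mathsf s\,\rho\to0\quad\text{in probability},\qquad\mathsf s=\sgn(X_\varepsilon-x_\ell).
\end{equation}
All limits below are taken along this sequence.

\emph{Step 3: convergence of values.} For $p,\pi\in\R^k$, let $V$ solve \eqref{HJB} with
\[
\Phi(x,i)=r(i)\big(g_0(x)+p\cdot\psi(x)\big)+\pi\cdot\psi(x).
\]
Put $\mathcal V_\ell(p,\pi)=V_{i_0}(0,x_\ell)$ and $z=\hat a_\ell\cdot p+\tau_\ell+a_\ell\cdot\pi$. We claim that
\begin{equation}\label{value}
\mathcal V_\ell(p,\pi)\to-r_0\log\cosh(z/r_0).
\end{equation}
The function $\Phi$ is bounded uniformly along the sequence. So only controls with $\E\int_0^Tu_t^2dt\le C$ matter.

Given the chain, the law of $W+\int u\,dt$ has entropy at most $\frac12\E[\int_0^Tu_t^2dt\mid\alpha]$ relative to Wiener measure \citep[see][]{Le}. Hence the law $Q$ of the controlled path $(X,\alpha)$ has bounded entropy relative to the uncontrolled law $P$. For every event $E$,
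\[
Q(E)\le\frac{\mathcal H(Q|P)+\log2}{\log(1/P(E))}.
\]
So \eqref{reveal} holds uniformly over such controls. It follows that
\[
\E\,\Phi(X_T,\alpha_T)=\E\big[\mathsf s\,\big(\rho\,\tau_\ell/\E\rho+(\rho\,p+\pi)\cdot v_\ell(\alpha_T)\big)\big]+o(1)=z\,\E[\mathsf s]+o(1).
\]
The second equality holds because $\mathsf s$ is $\F_\varepsilon$-measurable, and the chain jumps before $\varepsilon$ with probability $O(\varepsilon)$. Therefore
\[
\mathcal V_\ell=\inf_u\E\Big[\int_0^\varepsilon\tfrac12r_tu_t^2\,dt+z\,\mathsf s\Big]+o(1).
\]

If the chain does not jump before $\varepsilon$, then $r_t=r_0$ on $[0,\varepsilon]$ and $\mathsf s=\sgn(W_\varepsilon+\int_0^\varepsilon u_t\,dt)$. The formula of \citet{BD} states that, for bounded measurable $F$,
\[
\inf_u\E\Big[\frac12\int_0^\varepsilon u_t^2dt+F\Big(W_\varepsilon+\int_0^\varepsilon u_t\,dt\Big)\Big]=-\log\E e^{-F(W_\varepsilon)},
\]
where $u$ ranges over controls adapted to $W$. Take $F=(z/r_0)\sgn$. Conditioning on the chain gives the lower bound in \eqref{value}. For the upper bound, use a nearly optimal control in this formula. It is independent of the chain, so replacing $r_0$ by $r_t$ changes its control cost by a factor $1+O(\varepsilon)$. This proves \eqref{value}.

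\emph{Step 4: derivatives.} We bound the derivatives of $V$ in $(p,\pi)$ independently of $b$. The argument is the energy estimate used for quadratic backward equations \citep[e.g.][]{Te}.

Let $\mathcal L$ be the generator of the optimally controlled process $(X,\alpha)$. For a multi-index $\nu\ne0$, the derivative $V^\nu=\partial^\nu_{(p,\pi)}V$ solves
\[
(\partial_t+\mathcal L)V^\nu=f^\nu:=\frac r2\sum_{0<\nu'<\nu}\binom\nu{\nu'}\nabla V^{\nu'}\,\nabla V^{\nu-\nu'} .
\]
Its terminal value is bounded uniformly along the sequence. Let $F_\nu$ be the supremum of $\E\int_t^T|f^\nu|\,ds$ over all starting points $(t,x,i)$. It\^o's formula for $V^\nu$ and for $(V^\nu)^2$ gives, from every starting point,
\[
|V^\nu|\le C+F_\nu,\qquad
\E\int_t^Tr_s^2|\nabla V^\nu|^2ds\le C+2F_\nu\sup|V^\nu| .
\]
For $|\nu|=1$ we have $F_\nu=0$. For larger $\nu$, the Cauchy--Schwarz inequality bounds $F_\nu$ in terms of the second estimate at lower orders. By induction, every $V^\nu$ is bounded uniformly along the sequence.

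By the Arzel\`a--Ascoli theorem, \eqref{value} therefore holds with all derivatives, uniformly on compact sets. Finally, $\partial_\pi V$ solves $(\partial_t+\mathcal L)\partial_\pi V=0$ with terminal value $\psi$. Hence
\[
D(p)=\frac1N\sum_\ell\partial_\pi\mathcal V_\ell(p,0),
\]
and differentiating \eqref{value} in $\pi$ gives \eqref{net}. \qed

\end{document}
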